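# A SHORT PROOF THAT STABILIZING DECENTRALIZED CONTROLLERS CAN FORM EXPONENTIALLY MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Lavaei proved that no polynomial in the order of a linear system bounds the number of connected components of its set of stabilizing static decentralized controllers. We give a proof that consists of one determinant and one geometric sum. For every $n\ge2$, it provides a system of order $n$, with state feedback and a diagonal gain with independent entries, whose stabilizing set has at least $2^{n-1}$ components. The original proof reaches $2^{n-1}$ when entries of the gain are tied together, and a Fibonacci number when they are independent. We also show that the count is exact for our system, and that the same lower bound holds for a discrete-time analogue.

**Key words.** decentralized control, connected components, cyclic feedback

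**AMS subject classifications.** 93A14, 93C05, 93D15

## 1. Introduction.

Feedback gains are often designed by local search over the stabilizing controllers. For the centralized linear-quadratic regulator, this approach has global convergence guarantees [2]. In decentralized control the gain is confined to a subspace, and the stabilizing gains in that subspace may form a disconnected set. A method that moves continuously through stabilizing gains cannot leave the component in which it starts. Feng and Lavaei [3, Theorem 4.1] showed that the number of components can be exponential in the order $n$ of the system.

This paper gives a short proof of their theorem. We place $n$ scalar gains in series around a single feedback loop, so that the closed-loop spectrum depends only on their product. Changing the signs of two gains then preserves stability. However, no gain can pass through zero, because that opens the loop and the open-loop system is not stable. This yields $2^{n-1}$ components.

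The closest earlier arguments are those of [3] and [1]. The proof in [3] derives a stability test for tridiagonal matrices from an inertia theorem of Wimmer [9] and applies it to two families. The first has repeated entries in the gain and an output matrix $C\ne I$. The second removes both features, but has a smaller count, obtained by enumerating a tree of sign conditions. The simplest earlier proof that we know is due to Bu, Mesbahi, and Mesbahi [1]. They apply the Routh–Hurwitz criterion to a second-order system with tied gain entries, take direct sums, and add a state when $n$ is odd. That argument is also short and rules out a polynomial bound, but it recovers neither count of [3]. The table compares the constructions, where $F_0=F_1=1$ and $F_{i+2}=F_{i+1}+F_i$.

| Construction | Lower bound | $C=I$ | Structure of the gain |
|---|---|---|---|
| [3, Theorem 4.5] | $2^{n-1}$ | no | diagonal, entries tied in pairs |
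| [3, Theorem 4.7] | $F_n$ | yes | diagonal, independent entries |
| [1, Lemma 3.12] | $2^{\lfloor n/2\rfloor}$ | yes | $2\times2$ blocks, entries tied in pairs |
| Theorem 3.2 below | $2^{n-1}$ | yes | diagonal, independent entries |

More recently, Lee [5] gave low-order discrete-time examples of disconnected stabilizing sets, including one with a diagonal gain and one with a triangular gain and permuted inputs.

The ingredients of our proof are known, and the contribution is their combination. Separating components by hyperplanes on which the closed loop decouples is the method of [3]. That the spectrum of a cyclic system depends on its couplings only through their product is classical in the study of biochemical feedback [8, 7]. The factorization (3.3) is standard in the theory of generalized Fibonacci numbers [6, 4].

Section 2 fixes the notation, and section 3 contains the whole proof. Section 4 records further properties of the example, which the proof does not need. Section 5 concludes.

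## 2. Problem formulation.

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. Under the static feedback $u=Ky$, the system

$$\dot x=Ax+Bu,\qquad y=Cx$$

of order $n$ becomes $\dot x=(A+BKC)x$. We call a matrix *stable* if each of its eigenvalues has negative real part. A control structure is a linear subspace $\mathcal S\subseteq\mathbb R^{m\times p}$, and its stabilizing set is

$$\mathcal K_{\mathcal S}=\{K\in\mathcal S: A+BKC\text{ is stable}\},$$

with the Euclidean topology. We write $\mathcal D$ for the space of all real diagonal matrices $K=\operatorname{diag}(k_1,\dots,k_n)$. This is the fully decentralized structure $u_i=k_iy_i$.

## 3. A cyclic subclass.

The result to be proved is the following.

**THEOREM 3.1** (Feng and Lavaei [3, Theorem 4.1]). *No polynomial in $n$ bounds the number of connected components of $\mathcal K_{\mathcal S}$ for all systems of order $n$ and all decentralized structures $\mathcal S$.*

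It follows at once from an explicit exponential bound.

**THEOREM 3.2.** *Let $n\ge2$, $A=\operatorname{diag}(0,-2,\dots,-2)$, and $C=I$. Let $B$ be the cyclic shift of the standard basis, $Be_i=e_{i+1}$ for $i<n$ and $Be_n=e_1$. Then $\mathcal K_{\mathcal D}$ has at least $2^{n-1}$ connected components.*

*Proof.* The closed-loop matrix is

$$A+BK=\begin{bmatrix}0&&&k_n\\ k_1&-2&&\\ &\ddots&\ddots&\\ &&k_{n-1}&-2\end{bmatrix}.\tag{3.1}$$

Only the identity and one $n$-cycle contribute to the permutation expansion of its characteristic polynomial, so

$$\det(sI-A-BK)=s(s+2)^{n-1}-k_1k_2\cdots k_n.\tag{3.2}$$

If some $k_i=0$, then $s=0$ is a root and $K$ is not stabilizing. Hence each $k_i$ has constant sign on each component of $\mathcal K_{\mathcal D}$.

If $k_1\cdots k_n=-1$, then in the variable $z=s+2$ the polynomial (3.2) is

$$z^n-2z^{n-1}+1=(z-1)\left(z^{n-1}-z^{n-2}-\dots-1\right).\tag{3.3}$$

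It has no root with $|z|\ge2$, because there $|z^{-1}+\dots+z^{-(n-1)}|\le\frac12+\dots+\frac1{2^{n-1}}<1$. Thus every eigenvalue $s=z-2$ has negative real part, and $K$ is stabilizing.

The $2^{n-1}$ matrices $\operatorname{diag}(\pm1,\dots,\pm1)$ with an odd number of minus signs are therefore stabilizing and lie in distinct components. ∎

*Example 1.* For $n=3$, the gains $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, and $(-1,-1,-1)$ lie in four different components. Each gives the characteristic polynomial $(s+1)(s^2+3s+1)$.

*Remark 3.3.* Theorem 3.2 has the same controller structure as [3, Theorem 4.7]: there are $n$ stations, and station $i$ measures only $x_i$ and chooses its own gain. Here the station acts on the next state, whereas in [3] it acts on both neighboring states. Since $2^{n-1}\ge F_n$, with strict inequality for $n\ge3$, one example attains both counts of [3]. The system is controllable and observable because $B$ and $C$ are invertible.

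*Remark 3.4.* If a nondiagonal sparsity pattern is acceptable, the same sign argument proves Theorem 3.1 without any calculation. Take $A=0$ and $B=C=I$, and let $\mathcal S$ consist of the matrices supported on the first row and the subdiagonal. A stable matrix in $\mathcal S$ has no zero row, so its subdiagonal signs are constant on each component. The companion matrix $M\in\mathcal S$ of $(s+1)^n$ is stable. So is the similar matrix $DMD\in\mathcal S$ for any $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i=\pm1$. Its subdiagonal entries $d_id_{i+1}$ realize all $2^{n-1}$ sign choices.

This pattern and its count appear in [3, Remark 7.5], as an extension of an elimination argument for the Lyapunov equation. Similarity transformations are used to pass between components of dynamic controllers in [10].

## 4. Further properties of the subclass.

In this section, $n\ge2$ and $A$, $B$, $C$ are as in Theorem 3.2. The stabilizing set can be described completely. The proof is in the appendix.

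**PROPOSITION 4.1.** *Put $\tau_2=\infty$. For $n\ge3$, put $\theta=\frac{\pi}{2(n-1)}$ and $\tau_n=2^n\sin\theta/\cos^n\theta$. Then*

$$\mathcal K_{\mathcal D}=\{K\in\mathcal D:-\tau_n<k_1\cdots k_n<0\}.\tag{4.1}$$

*This set has exactly $2^{n-1}$ connected components.*

The proof of Theorem 3.2 places the eigenvalues in a disk, so it also applies in discrete time. This improves the count $2^{\lfloor n/2\rfloor}$ of [1, Lemma 4.11].

**COROLLARY 4.2.** *The set of $K\in\mathcal D$ for which $\operatorname{diag}(1,0,\dots,0)+\frac12BK$ has spectral radius less than one has at least $2^{n-1}$ connected components.*

*Proof.* The matrix equals $I+\frac12(A+BK)$, so its eigenvalues are $(s+2)/2$, where $s$ runs over the roots of (3.2). If some $k_i=0$, one of them equals $1$. If $k_1\cdots k_n=-1$, all have modulus less than one, by the bound following (3.3). The same $2^{n-1}$ sign matrices therefore lie in distinct components. ∎

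For bounded gains, the lower bound holds on an open set of systems. The shift and the compactness argument below follow [3, Remark 4.6 and Theorem 5.1].

**COROLLARY 4.3.** *Fix $n$, a sufficiently small $\epsilon>0$, and a finite $r\ge1$. For every $(\tilde A,\tilde B,\tilde C)$ in some neighborhood of $(A+\epsilon I,B,I)$, the set*

$$\{K\in\mathcal D:\ \|K\|_2\le r,\ \tilde A+\tilde BK\tilde C\text{ is stable}\}$$

*has at least $2^{n-1}$ connected components.*

*Proof.* Let $\alpha(M)$ be the largest real part of an eigenvalue of $M$, which is continuous in $M$. For small $\epsilon$, we have $\alpha(A+\epsilon I+BK)<0$ at the $2^{n-1}$ sign matrices above. By (3.2), we have $\alpha(A+\epsilon I+BK)\ge\epsilon$ on the compact set $\{K\in\mathcal D:\|K\|_2\le r,\ k_1\cdots k_n=0\}$. By continuity and compactness, for all nearby systems the sign matrices remain stabilizing and this compact set contains no stabilizing gain. Hence the sign matrices remain in distinct components. ∎

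## 5. Conclusion.

A single feedback loop through $n$ independent local gains is enough to split the stabilizing set into $2^{n-1}$ components. This proves the theorem of Feng and Lavaei with the larger of their two counts and with independent diagonal state feedback. The proof uses no inertia theorem, stability criterion, or recursive enumeration. Because it replaces their plants by a cyclic one, it does not address the statements of [3] that are specific to tridiagonal plants, such as the estimate for random coefficients. We do not claim that $2^{n-1}$ is the largest count possible for a diagonal gain.

## Appendix A. Proof of Proposition 4.1.

*Proof.* Write $g(s)=s(s+2)^{n-1}$ and $t=-k_1\cdots k_n$, so that the eigenvalues are the roots of $g+t$. If $t\le0$, there is a root in $[0,\infty)$. If $n=2$ and $t>0$, both roots $-1\pm\sqrt{1-t}$ have negative real part. Assume from now on that $n\ge3$ and $t>0$.

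Suppose that $g(s)=-t$ and $\operatorname{Re}s\ge0$. Then $s$ is not real, and by conjugation we may take $\operatorname{Im}s>0$. Let $\phi=\arg(s+2)\in(0,\pi/2)$. The sum $\arg s+(n-1)\phi$ is an odd multiple of $\pi$, and $0<\arg s\le\pi/2$, so $\phi\ge\theta$. Since $\operatorname{Re}(s+2)\ge2$, it follows that

$$|s+2|\ge\frac2{\cos\theta},\qquad |s|\ge\operatorname{Im}s\ge2\tan\theta.$$

Hence $t=|g(s)|\ge\tau_n$.

Conversely, for $\theta\le\phi<\pi/n$, and with $\mathbf j$ the imaginary unit, put

$$s=-\frac{2\sin\phi}{\sin n\phi}\,e^{-\mathbf j(n-1)\phi},\qquad\text{so that}\qquad s+2=\frac{2\sin((n-1)\phi)}{\sin n\phi}\,e^{\mathbf j\phi}.$$

Then $\operatorname{Re}s\ge0$, because $\pi/2\le(n-1)\phi<\pi$. Moreover,

$$-g(s)=\frac{2^n\sin\phi\,\sin^{n-1}((n-1)\phi)}{\sin^n(n\phi)}.$$

The right side is continuous in $\phi$, equals $\tau_n$ at $\phi=\theta$, and tends to infinity as $\phi\to\pi/n$. So for every $t\ge\tau_n$, the polynomial $g+t$ has a root with $\operatorname{Re}s\ge0$. This proves (4.1).

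For every $n\ge2$, the set (4.1) lies in the $2^{n-1}$ open orthants with an odd number of negative coordinates. In each of them, the coordinates $v_i=\log|k_i|$ identify it homeomorphically with the nonempty convex set $\{v\in\mathbb R^n:\sum_iv_i<\log\tau_n\}$. Each such orthant therefore contains exactly one component. ∎
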